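\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Approximate Inner Independence on Block Domains\\
\Large Limits to the equivalence of \citet{ZW}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{A quantitative comparison of inner and outer independence}

In their discussion of \citet{EH}, \citet{ZW} gave two natural meanings to independence on a domain $\Omega$ that is not a product. Inner independence asks for independence on every rectangle inside $\Omega$. Outer independence asks for a vector with independent components whose truncation to $\Omega$ has the given law. They showed that the two agree on $[0,\infty)^d\setminus[0,1]^d$, which is a union of three blocks of a $2\times2$ grid. We determine, up to constants, how much of such an equivalence survives on larger grids when independence on rectangles is only approximate. On an $n\times n$ grid, the two notions can agree exactly while a law within $2^{-cn^{3/2}}$ of independence on every rectangle is far from all mixtures of $c\sqrt n$ outer independent laws. Neither order can be improved.

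Let $\mathbf Y=(\mathbf Y_A,\mathbf Y_C)$; a conditioning vector $\mathbf Y_B$ is added in Proposition~\ref{prop:cond}. Fix disjoint nonempty Borel sets $L_A^1,\dots,L_A^m\subset\mathbb R^{|A|}$ and disjoint nonempty Borel sets $L_C^1,\dots,L_C^n\subset\mathbb R^{|C|}$, where $m\le n$. A \emph{block domain} is a set
\[
\Omega=\bigcup_{(i,j)\in E}L_A^i\times L_C^j,\qquad \emptyset\ne E\subset\{1,\dots,m\}\times\{1,\dots,n\}.
\]
A law concentrated on $\Omega$ is \emph{positive} if each block of $\Omega$ has positive probability. Throughout,
\[
\Phi=m\min(m,\sqrt n),\qquad \TV(P,Q)=\sup_G|P(G)-Q(G)|.
\]

\begin{definition}
Let $P$ be a law concentrated on $\Omega$.
\begin{itemize}
\item[(a)] For $\eps\ge0$, $P$ is \emph{$\eps$-inner independent} if
\begin{equation}\label{eq:inner}
P(S_A\times S_C)\,P(S_A'\times S_C')\le e^{\eps}\,P(S_A\times S_C')\,P(S_A'\times S_C)
\end{equation}
for all Borel sets with $(S_A\cup S_A')\times(S_C\cup S_C')\subset\Omega$.
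\item[(b)] $P$ is \emph{$r$-outer independent} if it is the law of $(\mathbf W\mid\mathbf W\in\Omega)$, where $\Pr(\mathbf W\in\Omega)>0$ and $\mathbf W_A\ind\mathbf W_C\mid Z$ for a latent variable $Z$ with at most $r$ values.
\end{itemize}
\end{definition}

The cases $\eps=0$ and $r=1$ are inner and outer independence. Here $\Omega$ is fixed in advance, and we drop the support conditions of \citet{ZW}. Outer independence always implies inner independence. We call $\Omega$ \emph{exact} if the converse holds for all positive laws. Our main result is the following example.

\begin{prop}\label{prop:lower}
There is an absolute constant $c>0$ with the following property. Let $\delta\in(0,1)$ and $n\ge m\ge m_0(\delta)$. For any choice of the sets $L_A^i$ and $L_C^j$, there are an exact block domain $\Omega$ and a positive law $P$ on it such that
\begin{itemize}
\item[(i)] $P$ is $2^{-c\Phi}$-inner independent;
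\item[(ii)] $\TV(P,Q)\ge1-\delta$ for every $r$-outer independent law $Q$ on $\Omega$ with $r\le c\delta^4\sqrt m$;
\item[(iii)] every block of $\Omega$ has probability at least $m^{-7}$, and among the $2\times2$ subtables of block probabilities contained in $E$, exactly one has an odds ratio different from $1$.
\end{itemize}
\end{prop}

There are two ways to escape this example: make $\eps$ smaller, or allow more latent classes. The next two propositions show that it is optimal in both respects.

\begin{prop}\label{prop:stable}
Let $P$ be a positive $\eps$-inner independent law on a block domain. Then there is a positive inner independent law $Q$ with $\TV(P,Q)\le2^{17\Phi}\eps$. If the domain is exact, $Q$ is outer independent.
\end{prop}

\begin{prop}\label{prop:classes}
Let $P$ be a positive $\eps$-inner independent law on a block domain, exact or not, and let $\delta\in(0,1]$. Then there is an $r$-outer independent law $Q$ with
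\[
r\le9\sqrt{m\log(e/\delta)},\qquad \TV(P,Q)\le\delta+8\eps .
\]
If $\delta\le1/(mn)$, the last bound can be replaced by $8\eps$.
\end{prop}

\begin{remark}
Fix a target accuracy in $(0,1)$ and let $m$ be large. On the worst exact domains, one latent class is guaranteed to suffice only when $\log(1/\eps)$ reaches order $\Phi$. Below that order, and for $\eps$ small compared with the accuracy, the number of classes needed is of order $\sqrt m$. The sharp order $\sqrt m$ is for fixed accuracy. For an exact representation of a positive inner independent law, our upper bound has an extra factor of order $\sqrt{\log n}$, and we do not know whether it is needed.
\end{remark}

\begin{remark}
Let $|A|=|C|=d/2$, and partition $[0,\infty)^d$ according to which coordinates exceed $1$. Then $m=n=2^{d/2}$. On domains defined by these exceedance patterns, the worst-case constant in Proposition~\ref{prop:stable} is therefore $\exp\{\Theta(2^{3d/4})\}$. On the particular domain $[0,\infty)^d\setminus[0,1]^d$ it is at most $3$ for every $d$. This follows from Lemma~\ref{lem:table} below, since every positive table on three cells of a $2\times2$ grid has product form.
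\end{remark}

\begin{remark}
By \eqref{eq:inner}, the conditional law on a rectangle in $\Omega$ is at most $e^\eps$ times the product of its marginals. A level-$\alpha$ test of independence based on $s$ independent observations from that rectangle thus has power at most $e^{s\eps}\alpha$. In Proposition~\ref{prop:lower}, no such test reaches power $2\alpha$ with fewer than $2^{c\Phi}\log2$ observations.
\end{remark}

The earlier statistical work that we know concerns exact identities. \citet{EIS} use product sets to define conditional independence for infinite measures. For tables, outer independence is the quasi-independence of \citet{Goodman}. The roles of $2\times2$ minors and of longer cycles in that model are described by \citet{OH} and \citet{AT}. Completions of low nonnegative rank are studied by \citet{KR} and \citet{KM}.

The closest quantitative results that we know are topological. \citet{Kalai} showed that the largest torsion in the first homology of a simplicial complex on $m$ vertices has size $\exp\{\Theta(m^2)\}$. \citet{Newman} attained this order by repeated doubling, an idea he credits to Speyer. We borrow both the doubling and the use of determinant bounds. If vertices are read as rows and triangles as columns, those constructions spend at least one column per doubling. For an $n\times n$ table they give an exponent of order $n$, while a direct determinant bound gives $n^2$. We close this gap by performing many doublings in each column and by eliminating most variables before taking determinants. The counting behind Proposition~\ref{prop:lower}(ii) follows the use of Warren's theorem by \citet{AFR}. Proposition~\ref{prop:classes} uses random isolation in the spirit of \citet{VV}.

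Conditioning on a further vector does not remove the obstruction.

\begin{prop}\label{prop:cond}
The domain and law in Proposition~\ref{prop:lower} can be chosen to have the following property as well. Let $(\mathbf Y_A,\mathbf Y_C)\sim P$, and let $\mathbf Y_B$ be any random vector independent of it. Suppose that $\mathbf W_A\ind\mathbf W_C\mid(\mathbf W_B,Z)$, where $Z$ has at most $c\delta^4\sqrt m$ values, and that $\Pr\{(\mathbf W_A,\mathbf W_C)\in\Omega\}>0$. Then the law of $(\mathbf W_A,\mathbf W_B,\mathbf W_C)$ given $(\mathbf W_A,\mathbf W_C)\in\Omega$ is at total variation distance at least $1-\delta$ from the law of $(\mathbf Y_A,\mathbf Y_B,\mathbf Y_C)$.
\end{prop}

\section{Proofs of the propositions}

\subsection{Reduction to tables}

For nonnegative numbers or measures, write $a\approx_\eps b$ if $e^{-\eps}b\le a\le e^\eps b$. Normalizing two finite nonzero measures at most doubles $\eps$. For probability measures, $P\approx_\eps Q$ implies $\TV(P,Q)\le\eps$.

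We call the elements of $E$ cells. For $h\in\mathbb R^E$, let $\Box h$ be the vector of all \emph{cross differences}
\[
h_{ij}+h_{i'j'}-h_{ij'}-h_{i'j},\qquad \{i,i'\}\times\{j,j'\}\subset E.
\]
Let $\|\cdot\|$ denote the maximum norm. Given probability measures $\mu_i$ on $L_A^i$ and $\nu_j$ on $L_C^j$, and a nonnegative table $p$ on $E$, put $P_p=\sum_{(i,j)\in E}p_{ij}\,\mu_i\otimes\nu_j$.

\begin{lemma}\label{lem:table}
\begin{itemize}
\item[(a)] If $P$ is positive and $\eps$-inner independent with block probabilities $p$, then $\|\Box\log p\|\le\eps$, and $P\approx_{3\eps}P_p$ for some $\mu_i,\nu_j$.
\item[(b)] If $p$ is a positive probability table with $\|\Box\log p\|\le\eps$, then $P_p$ is $\eps$-inner independent.
\item[(c)] The block probabilities of an $r$-outer independent law have the form $\sum_{l=1}^rf_l(i)g_l(j)$ on $E$, with $f_l,g_l\ge0$. If a probability table $p$ has this form, then $P_p$ is $r$-outer independent.
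\end{itemize}
\end{lemma}

\begin{proof}
(a) Exchanging $S_C$ and $S_C'$ shows that \eqref{eq:inner} is a two-sided bound. Applying it to whole blocks gives the first claim. For each nonempty row $i$, let $\mu_i$ be the conditional law of $\mathbf Y_A$ on one chosen block of that row. Define $\nu_j$ in the same way. For $(i,j)\in E$, $S_A\subset L_A^i$ and $S_C\subset L_C^j$, three applications of \eqref{eq:inner} give
\begin{gather*}
p_{ij}P(S_A\times S_C)\approx_\eps P(S_A\times L_C^j)\,P(L_A^i\times S_C),\\
P(S_A\times L_C^j)\approx_\eps p_{ij}\mu_i(S_A),\qquad P(L_A^i\times S_C)\approx_\eps p_{ij}\nu_j(S_C).
\end{gather*}
Hence $P(S_A\times S_C)\approx_{3\eps}P_p(S_A\times S_C)$. The monotone class theorem extends this to all Borel sets.

(b) Expand the left side of \eqref{eq:inner} as the sum of the terms $p_{ij}p_{i'j'}\mu_i(S_A)\nu_j(S_C)\mu_{i'}(S_A')\nu_{j'}(S_C')$. A nonzero term has $\{i,i'\}\times\{j,j'\}\subset E$, so $p_{ij}p_{i'j'}\le e^\eps p_{ij'}p_{i'j}$. Summing gives \eqref{eq:inner}.

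(c) The first claim follows by conditioning on $Z$. For the second, $P_p$ is the restriction to $\Omega$ of the finite measure $\sum_l\{\sum_if_l(i)\mu_i\}\otimes\{\sum_jg_l(j)\nu_j\}$.
\end{proof}

In particular, $\Omega$ is exact if every $h$ with $\Box h=0$ is the sum of a function of the row and a function of the column.

\subsection{Proof of Proposition \ref{prop:lower}}

We build a pattern whose cross differences amplify a contrast by a factor exponential in $\Phi$. We then use the amplified contrast to mark a random set of cells.

A \emph{system} consists of a finite set $V$ of rows and two finite lists of subsets of $V$, called \emph{columns} and \emph{ties}. A \emph{solution} is a real function $\omega$ on the ordered pairs of rows that lie in a common column or tie, with the convention $\omega(x,x)=0$, such that
\begin{align*}
\omega(x,y)+\omega(y,z)&=\omega(x,z)&&\text{if $x,y,z$, not necessarily distinct, lie in one column},\\
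\omega(x,y)&=0&&\text{if $x,y$ lie in one tie}.
\end{align*}
The first condition says that each column $F$ has a \emph{potential} $h_F:F\to\mathbb R$ with $\omega(x,y)=h_F(y)-h_F(x)$.

The following device, a double mapping cylinder, imposes many equations with few new rows and columns.

\begin{lemma}\label{lem:copy}
Let $\alpha,\beta:U\to V$ be injections with disjoint images. Let $\mathcal R$ be a family of subsets of $U$ such that, for every $R\in\mathcal R$, each of $\alpha R$ and $\beta R$ lies in a column. One can add $|U|$ rows, $2|\mathcal R|$ columns and $2|U|$ ties so that restriction is a bijection from the new solutions onto the old solutions satisfying
\begin{equation}\label{eq:copy}
\omega(\alpha u,\alpha v)=\omega(\beta u,\beta v),\qquad u,v\in R\in\mathcal R.
\end{equation}
This bijection preserves $\max|\omega|$.
\end{lemma}

\begin{proof}
For $u\in U$, add a row $\bar u$ and the ties $\{\bar u,\alpha u\}$ and $\{\bar u,\beta u\}$. For $R\in\mathcal R$, add the columns $\bar R\cup\alpha R$ and $\bar R\cup\beta R$, where $\bar R=\{\bar u:u\in R\}$. For $u,v\in R$, any new solution satisfies
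\[
\omega(\alpha u,\alpha v)=\omega(\bar u,\alpha v)=\omega(\bar u,\bar v)=\omega(\bar u,\beta v)=\omega(\beta u,\beta v).
\]
This gives \eqref{eq:copy}. Together with antisymmetry and the ties, it determines $\omega$ on all new pairs.

Conversely, suppose that an old solution satisfies \eqref{eq:copy}. The same formulas define an extension without ambiguity, because $\alpha$ and $\beta$ are injective with disjoint images. On $\bar R\cup\alpha R$ it has a potential, obtained from an old potential on $\alpha R$ by giving $\bar u$ the value at $\alpha u$. The same holds for $\beta$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $q\ge7$ be prime and let $k$ be an integer with $1\le k\le q/2$. There are an integer $N\ge kq^2/24$ and a system with at most $22kq$ rows, and at most $25q^2$ columns and ties in total, whose solutions are the multiples of one solution $\omega_0$. Moreover, $|\omega_0|\le1$, and $\omega_0$ takes each of the values $1$ and $2^{-N}$ on some pair lying in a column.
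\end{lemma}

\begin{proof}
First, we choose a family of collinear triples. Adjoin to $\F_q^2$ a point $\infty_a$ for every $a\in\F_q$, and consider the $q^2$ lines
\[
\ell(a,b)=\{(i,ai+b):i\in\F_q\}\cup\{\infty_a\}.
\]
Two distinct lines share at most one point. Take disjoint sets $I,J\subset\F_q$ of size $k$, and put
\[
U_1=I\times\F_q,\qquad U_2=J\times\F_q,\qquad U=U_1\cup U_2\cup\{\infty_a:a\in\F_q\}.
\]
Then $|U|\le3kq$. Fix $\Sigma\subset\F_q$ of size $\lfloor q/6\rfloor\ge q/12$. For $s\in\Sigma$, choose $j_s\in J$ and $\gamma_s\in\F_q$ uniformly, all independently, and set
\[
a(s,i)=s+\frac{\gamma_s}{j_s-i},\qquad (s,i)\in\Sigma\times I.
\]
Call $(s,i)$ \emph{good} if $a(s,i)\notin\Sigma$ and if $a(s',i')\ne a(s,i)$ for all $(s',i')$ such that $s'\ne s$ and either $i'=i$ or $j_{s'}=j_s$. Given all the $j_s$, the variables $a(s,i)$ and $a(s',i')$ are uniform and independent when $s\ne s'$. So a pair fails to be good with probability at most
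\[
\frac{|\Sigma|}q+\frac{|\Sigma|}q+\frac{k|\Sigma|}{kq}\le\frac12 .
\]
Fix a choice with at least $kq/24$ good pairs. There are at most $kq/6$ of them.

Let $\mathcal T$ consist of all $t=(s,i,b)$ with $(s,i)$ good and $b\in\F_q$, and let $N=|\mathcal T|\ge kq^2/24$. With $a=a(s,i)$, define
\[
\ell_t=\ell(a,b),\qquad w_t=\infty_a,\qquad x_t=(i,ai+b),\qquad z_t=(j_s,aj_s+b).
\]

Second, we define a system on $U$. It has no ties, and its columns are the nonempty sets among
\[
F_\ell=\bigcup_{t:\ \ell_t=\ell}\{w_t,x_t,z_t\},\qquad
G_{s,z}=\bigcup_{t=(s,i,b):\ z_t=z}\{x_t,z_t\}.
\]
We claim that for any real numbers $(\xi_t,\zeta_t)_{t\in\mathcal T}$ there is exactly one solution with
\begin{equation}\label{eq:free}
\omega(w_t,x_t)=\xi_t,\qquad \omega(w_t,z_t)=\zeta_t .
\end{equation}

To see this, let $t=(s,i,b)$ and $t'=(s',i',b)$ be distinct with $\ell_t=\ell_{t'}$. If $s=s'$, then $i\ne i'$ and $a(s,i)=a(s,i')$. This forces $\gamma_s=0$ and $a(s,i)=s\in\Sigma$, contrary to goodness. So $s\ne s'$, and goodness gives $i\ne i'$ and $j_s\ne j_{s'}$. Thus the triples forming $F_\ell$ share only their point at infinity. In $G_{s,z}$ the coordinate $i$ determines $t$, so the points $x_t$ are distinct there too. The following potentials are therefore well defined, and \eqref{eq:free} forces them up to constants:
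\begin{equation}\label{eq:pot}
\text{on }F_\ell:\quad w_t\mapsto0,\ \ x_t\mapsto\xi_t,\ \ z_t\mapsto\zeta_t;
\qquad\quad
\text{on }G_{s,z}:\quad z\mapsto0,\ \ x_t\mapsto\xi_t-\zeta_t .
\end{equation}

It remains to check that their differences agree on pairs lying in two columns. No pair of distinct rows lies in two sets $F_\ell$. A pair $\{z_t,x_t\}$ receives the same difference in $G_{s,z}$ as in $F_{\ell_t}$. Finally, if $z=(j_s,y)$, every $x_t\in G_{s,z}$ equals
\[
\bigl(i,\ y-a(s,i)(j_s-i)\bigr)=\bigl(i,\ si+y-sj_s-\gamma_s\bigr),
\]
so it lies on $\ell(s,y-sj_s-\gamma_s)$. These lines are distinct for distinct $(s,z)$. They also differ from every $\ell_t$, since their slopes are in $\Sigma$. Hence two distinct points $x_t,x_{t'}$ of $G_{s,z}$ lie together in no other column. This proves the claim. It also shows that the columns correspond to distinct lines, so there are at most $q^2$ of them.

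Third, we double all the $\xi_t$ at once. Take three disjoint copies of this system, marked by superscripts $1,2,3$, and modify them as follows. In each use of Lemma~\ref{lem:copy}, $\alpha$ and $\beta$ are the identifications of $U$ with the two copies named.
\begin{center}
\begin{tabular}{ll}
Modification&Equation imposed for all $t$\\ \hline
add the ties $F_\ell\setminus U_1$ in copy 1&$\zeta_t^1=0$\\
add the ties $G_{s,z}$ in copy 2&$\xi_t^2=\zeta_t^2$\\
Lemma~\ref{lem:copy}, copies 1 and 2, $\mathcal R=\{F_\ell\setminus U_2\}$&$\xi_t^1=\xi_t^2$\\
Lemma~\ref{lem:copy}, copies 2 and 3, $\mathcal R=\{F_\ell\setminus U_1\}$&$\zeta_t^2=\zeta_t^3$\\
Lemma~\ref{lem:copy}, copies 1 and 3, $\mathcal R=\{G_{s,z}\}$&$\xi_t^1-\zeta_t^1=\xi_t^3-\zeta_t^3$
\end{tabular}
\end{center}
By \eqref{eq:pot}, each modification imposes exactly the stated equations. The solutions are now parametrized by arbitrary real numbers $\theta_t$, with
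\[
(\xi_t^1,\zeta_t^1)=(\theta_t,0),\qquad
(\xi_t^2,\zeta_t^2)=(\theta_t,\theta_t),\qquad
(\xi_t^3,\zeta_t^3)=(2\theta_t,\theta_t).
\]

Fourth, we put the doublings in series. Let $\sigma$ map $(i,y)$ to $(i,y+1)$ and fix each $\infty_a$. It sends the triple indexed by $(s,i,b)$ to the one indexed by $(s,i,b+1)$. Apply Lemma~\ref{lem:copy} with $\alpha u=u^3$, $\beta u=(\sigma u)^1$ and $\mathcal R=\{F_{\ell(a,b)}\setminus U_2:b\ne q-1\}$. This imposes
\[
\theta_{(s,i,b+1)}=2\theta_{(s,i,b)},\qquad b=0,\dots,q-2.
\]
Now list the good pairs in any order. Whenever $(s',i')$ immediately follows $(s,i)$, apply Lemma~\ref{lem:copy} with a two-element set to impose $\xi^1_{(s',i',0)}=\xi^3_{(s,i,q-1)}$. In the resulting order on $\mathcal T$, the only constraints are that each $\theta_t$ is twice its predecessor. Let $\omega_0$ be the solution whose parameters are $2^{-N},\dots,2^{-1}$. Its first $\xi^1_t$ is $2^{-N}$ and its last $\xi^3_t$ is $1$. All the potentials \eqref{eq:pot} take values in $[0,1]$, so $|\omega_0|\le1$.

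We used Lemma~\ref{lem:copy} four times with $U$, and at most $kq/6$ times with a two-element set. The number of rows is at most $7|U|+kq/3\le22kq$. The number of columns and ties is at most $3q^2+q^2+4(2q^2+2|U|)+kq\le25q^2$.
\end{proof}

We next choose the marked cells. For a prime $\rho$, consider the $\rho^2$ points and the $\rho^2$ nonvertical lines of $\F_\rho^2$. Let $\mathcal I$ be the set of the $\rho^3$ incident pairs $(x,\ell)$.

\begin{lemma}\label{lem:random}
There is an absolute constant $c_1>0$ such that, for $\eta\in(0,1)$ and every prime $\rho\ge\rho_0(\eta)$, some $H\subset\mathcal I$ has the following properties.
\begin{itemize}
\item[(a)] $\eta^2\rho^3/2\le|H|\le2\eta^2\rho^3$.
\item[(b)] Let $M$ be a nonnegative matrix indexed by points and lines, of rank at most $c_1\eta^4\rho$, with $\sum_{\mathcal I}M_{x\ell}\le1$. Then $D(M)=\{(x,\ell)\in\mathcal I:M_{x\ell}>1/(\eta\rho^3)\}$ satisfies $|H\cap D(M)|\le3\eta^3\rho^3$.
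\end{itemize}
\end{lemma}

\begin{proof}
We use the theorem of \citet{Warren}: if $s\ge v$, then $s$ real polynomials of degree at most $2$ in $v$ variables take at most $(8es/v)^v$ sign vectors in $\{-1,1\}^s$.

Let $c_1\le1/2$ and $r=\lfloor c_1\eta^4\rho\rfloor$, so that $r\ge1$ for large $\rho$. The entries of a matrix of rank at most $r$ are quadratic polynomials in $2r\rho^2$ variables. Multiplying $M$ by a number slightly below $1$ leaves $D(M)$ unchanged and makes every entry differ from the threshold. With $u=r/\rho$, the number of possible sets $D(M)$ is therefore at most
\[
(4e\rho/r)^{2r\rho^2}=\exp\{2\rho^3u\log(4e/u)\}\le\exp(\eta^3\rho^3/2).
\]
The last inequality holds for a small absolute $c_1$, since $u\log(4e/u)=O(u^{3/4})$ on $(0,1]$.

Each of these sets $D$ has at most $\eta\rho^3$ elements. Put each element of $\mathcal I$ in $H$ independently with probability $\eta^2$. Markov's inequality applied to $e^{|H\cap D|}$ gives
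\[
\Pr(|H\cap D|>3\eta^3\rho^3)\le\exp\{(e-1)\eta^3\rho^3-3\eta^3\rho^3\}\le\exp(-\eta^3\rho^3).
\]
By a union bound, (b) holds with probability tending to one. So does (a), by Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $\eta=\delta/9$ and $\kappa=\min(m,\sqrt n)$, so that $\sqrt m\le\kappa\le m$ and $\Phi=m\kappa$. We take $m$ sufficiently large throughout. By Bertrand's postulate there are primes $q\in[\kappa/200,\kappa/100]$ and $\rho\in[\sqrt m/10,\sqrt m/5]$. Put
\[
k=\bigl\lfloor\min\{q/2,\ m/(100q)\}\bigr\rfloor\ge1 .
\]
Take the system of Lemma~\ref{lem:chain} and the set $H$ of Lemma~\ref{lem:random}. Since $kq^2\ge\min(q^3/4,mq/200)$ and $\kappa^3\ge\Phi$, we have $N\ge c_2\Phi$ for an absolute constant $c_2>0$.

First, we complete the system. Add the points of $\F_\rho^2$ as new rows and its nonvertical lines as new columns, called \emph{output columns}. For each such line $\ell$, add the ties $H_\ell=\{x:(x,\ell)\in H\}$ and $\ell\setminus H_\ell$. Distinct lines share at most one point. So each line with both parts nonempty contributes one free parameter, the common value of $\omega(x,y)$ for $x\in\ell\setminus H_\ell$ and $y\in H_\ell$. The other lines contribute none. Use Lemma~\ref{lem:copy} with a two-element set to equate each parameter with the value on a pair where $\omega_0=1$. The solutions are again the multiples of one solution, still called $\omega_0$. We have $|\omega_0|\le1$, and the indicator of $H_\ell$ is a potential of $\omega_0$ on $\ell$.

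Let $(x_0,x_1)$ be a pair in a column with $\omega_0(x_0,x_1)=2^{-N}$. Add a row $x_2$, the column $\{x_0,x_1,x_2\}$ and the tie $\{x_0,x_2\}$. Every solution extends uniquely, and $\omega_0(x_2,x_1)=2^{-N}$. Then add the \emph{last tie} $\{x_1,x_2\}$. The only solution of the final system is zero, while $\omega_0$ satisfies all its conditions except the last tie.

Second, we turn the system into a pattern $E$. Add every singleton $\{x\}$ as a tie, which changes nothing. The rows of $E$ are the rows of the system and one more row $*$. Each column of $E$ is described by the set of rows in which it has a cell. There is one column $F$ for each column $F$ of the system, and one \emph{tie column} $T\cup\{*\}$ for each tie $T$. The numbers of rows and of columns are at most
\[
22kq+3\rho^2+2\le m
\qquad\text{and}\qquad
(25q^2+9\rho^2+3)+(22kq+3\rho^2+1)\le\kappa^2=\min(m^2,n).
\]
Thus $E$ fits in the $m\times n$ grid and defines a block domain $\Omega$.

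Third, we show that $\Omega$ is exact. If $\Box h=0$, then $\omega(x,y)=h_{yF}-h_{xF}$ does not depend on the column $F$ of $E$ containing $x$ and $y$. Subtracting the row function $x\mapsto\omega(*,x)$ from $h$, we may assume that $\omega(*,x)=0$ for all $x$. Then $\omega$ vanishes on every tie, so it is a solution of the final system. Hence $\omega=0$, and $h$ is constant on each column. By Lemma~\ref{lem:table}, $\Omega$ is exact.

Fourth, we define $P$. On tie columns let $h=0$. On output columns let $h$ be the indicator of $H$. On each other column let $h$ be a potential of $\omega_0$ with values in $[0,1]$. Cross differences involving the row $*$ vanish, because that row meets only tie columns. For two other rows $x,y$ in a column $F$, we have $h_{yF}-h_{xF}=\omega_0(x,y)$ unless $F$ comes from the last tie. The pair $\{x_1,x_2\}$ lies in exactly two columns of $E$. So exactly one $2\times2$ subtable has a nonzero cross difference, and its absolute value is $2^{-N}$.

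Give a cell weight $m^h$ if it lies in an output column, and weight $m^{h-4}$ otherwise. Let $p$ be the normalized table and $P=P_p$, for any $\mu_i$ and $\nu_j$. Then $\|\Box\log p\|=2^{-N}\log m\le2^{-c\Phi}$ if $c\le c_2/2$, and Lemma~\ref{lem:table}(b) gives (i). There are at most $m^3$ cells, so those outside the output columns have total weight at most $1$. The total weight is at most $m\rho^3+1\le m^3$, and each weight is at least $m^{-4}$. This proves (iii).

Finally, we prove (ii). We identify a set of cells with the union of its blocks. The table $p$ is constant on $H$, and
\[
1-P(H)\le\frac{\rho^3+1}{m|H|}\le\frac4{\eta^2m}\le\eta .
\]
Take $c\le c_1/(10\cdot9^4)$, so that $c\delta^4\sqrt m\le c_1\eta^4\rho$, and let $Q$ be as in (ii). By Lemma~\ref{lem:table}(c), its block probabilities on $\mathcal I$ agree with a matrix $M$ to which Lemma~\ref{lem:random}(b) applies. Therefore
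\begin{equation}\label{eq:separate}
P\{H\setminus D(M)\}\ge1-\eta-\frac{3\eta^3\rho^3}{|H|}\ge1-7\eta,
\qquad
Q\{H\setminus D(M)\}\le\frac{|H|}{\eta\rho^3}\le2\eta .
\end{equation}
Hence $\TV(P,Q)\ge1-9\eta=1-\delta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:stable} when $n\le m^2$}

\begin{proof}
Let $p,\mu_i,\nu_j$ be as in Lemma~\ref{lem:table}(a) and let $h=\log p$. Using only $\|\Box h\|\le\eps$, we construct $h'$ with
\begin{equation}\label{eq:correct}
\Box h'=0,\qquad \|h-h'\|\le24^{3\Phi}\eps .
\end{equation}

First, we reduce the number of variables. While some row has cells in more than $\sqrt n$ unassigned columns, assign those columns to a new group $J_l$, $l\ge1$, and call that row $i_l$. This creates at most $\sqrt n$ groups. Every row has at most $\sqrt n$ cells in the set $J_0$ of remaining columns. For each group $J_l$ and each row $i$ with a cell in it, choose one such cell $(i,j_{il})$.

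Call a cell \emph{basic} if it is a chosen cell, if it is $(i_l,j)$ with $j\in J_l$ and $l\ge1$, or if its column is in $J_0$. The number $s$ of basic cells satisfies
\[
1\le s\le m\sqrt n+n+m\sqrt n\le3\Phi .
\]
Define a linear map $R$ from vectors indexed by basic cells to $\mathbb R^E$ by
\[
(Ru)_{ij}=
\begin{cases}
u_{ij},&j\in J_0,\\
u_{i,j_{il}}+u_{i_l,j}-u_{i_l,j_{il}},&j\in J_l,\ l\ge1.
\end{cases}
\]
Let $u$ be the restriction of $h$ to the basic cells. Each entry of $h-Ru$ is zero or a cross difference of $h$, so $\|h-Ru\|\le\eps$. The integer matrix $M=\Box R$ has $s$ columns, each of its rows has absolute sum at most $12$, and $\|Mu\|\le5\eps$.

Second, we find a small $v$ with $Mv=Mu$. If $M=0$, take $v=0$. Otherwise choose a nonsingular square submatrix of maximal size. Its determinant is a nonzero integer, and its cofactors are at most $12^{s-1}$ in absolute value. Solve the chosen rows of $Mv=Mu$ with $v$ supported on the chosen columns. The other rows then hold as well, being linear combinations of the chosen ones. By Cramer's rule, $\|v\|\le5s\,12^{s-1}\eps$. Thus $h'=R(u-v)$ satisfies $\Box h'=0$ and
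\[
\|h-h'\|\le(1+15s\,12^{s-1})\eps\le24^s\eps .
\]
This proves \eqref{eq:correct}.

Let $p'$ be the probability table proportional to $e^{h'}$ and let $Q=P_{p'}$. By Lemma~\ref{lem:table}, $Q$ is positive and inner independent, and
\begin{equation}\label{eq:finish}
\TV(P,Q)\le3\eps+2\|h-h'\| .
\end{equation}
The right side is at most $2^{17\Phi}\eps$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:stable} for a general $n$}

\begin{proof}
Let $n>m^2$, so that $\Phi=m^2$. For each pair of distinct rows with a common column, keep one such column and introduce an unknown $\omega(i,i')=-\omega(i',i)$. Consider the equations
\begin{equation}\label{eq:triangle}
\omega(i,i')+\omega(i',i'')=\omega(i,i'')
\end{equation}
for all triples of rows with a common column. They are equivalent to a subsystem of at most $\binom m2$ equations. For each equation of the subsystem, keep a column containing its three rows. At most $m^2$ columns are kept. After adding empty columns if necessary, \eqref{eq:correct} gives an array $h'$ on the kept columns.

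Put $\omega(i,i')=h'_{i'j}-h'_{ij}$, where $j$ is any kept column containing both rows, and put $\omega(i,i)=0$. This satisfies the subsystem, and hence all of \eqref{eq:triangle}. In every other nonempty column $j$, choose a cell $(i_j,j)$ and set $h'_{ij}=h_{i_j,j}+\omega(i_j,i)$. By \eqref{eq:triangle}, $\Box h'=0$ on all of $E$. Comparing column $j$ with a kept column containing $i$ and $i_j$ gives
\[
\|h-h'\|\le(1+2\cdot24^{3\Phi})\eps .
\]
Now \eqref{eq:finish} yields $\TV(P,Q)\le(5+4\cdot24^{3\Phi})\eps\le2^{17\Phi}\eps$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:classes}}

\begin{proof}
Let $p,\mu_i,\nu_j$ be as in Lemma~\ref{lem:table}(a), and put $\lambda=\log(e/\delta)\ge1$. If $\lambda>m$, write $p$ as a sum of product terms, one for each row, and take $Q=P_p$. So assume $\lambda\le m$, and put $\tau=\lceil\sqrt{m/\lambda}\rceil\le2\sqrt{m/\lambda}$.

First, we remove the large columns. While some column has cells in more than $\tau$ unassigned rows, assign those rows to a new group $I_l$ and call that column $j_l$. There are at most $m/\tau$ groups. For each group, let $f(i)=p_{i,j_l}$ on $I_l$ and $f(i)=0$ elsewhere. If column $j$ has a cell $(i',j)$ with $i'\in I_l$, choose one and put $g(j)=p_{i'j}/p_{i',j_l}$. Otherwise put $g(j)=0$. Then $f(i)g(j)\approx_\eps p_{ij}$ on the cells with $i\in I_l$, and $f(i)g(j)=0$ on all other cells.

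Second, we treat the set $I_0$ of remaining rows, in which every column has at most $\tau$ cells. Draw $s=\lceil e\tau\lambda\rceil\le4\tau\lambda$ independent subsets $S_1,\dots,S_s$ of $I_0$, each containing every row independently with probability $1/\tau$. Say that $S_t$ \emph{isolates} the cell $(i,j)$ if $i$ is the only row of $S_t$ with a cell in column $j$. For a cell with $i\in I_0$, this has probability at least $\tau^{-1}(1-1/\tau)^{\tau-1}\ge1/(e\tau)$. Call such a cell \emph{missed} if no $S_t$ isolates it. It is missed with probability at most $e^{-\lambda}<\delta$. Fix a choice for which the missed cells have total $p$-mass less than $\delta$. If $\delta\le1/(mn)$, the expected number of missed cells is less than one, and we fix a choice with none.

For each $t$, let $f$ be the indicator of $S_t$. Put $g(j)=p_{ij}$ if $S_t$ isolates a cell $(i,j)$ that no earlier set isolates, and $g(j)=0$ otherwise. The sum of these $s$ product terms equals $p$ on the isolated cells and vanishes on all other cells.

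Let $\tilde p$ be the sum of the terms from both steps. Their number is at most
\[
m/\tau+4\tau\lambda\le9\sqrt{m\lambda}.
\]
Let $G$ be the union of the blocks that are not missed. Then $P_{\tilde p}\approx_{4\eps}P(\cdot\cap G)$, so its normalization $Q$ satisfies $Q\approx_{8\eps}P(\cdot\mid G)$. Hence $\TV(P,Q)\le1-P(G)+8\eps$, and Lemma~\ref{lem:table}(c) completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cond}}

\begin{proof}
Use the construction from the proof of Proposition~\ref{prop:lower}. Let $Q$ be the truncated law of $\mathbf W$, and let $Q_b$ be its conditional law for $(\mathbf W_A,\mathbf W_C)$ given $\mathbf W_B=b$. Outside a Borel set of values $b$ that is null under $Q$, the law $Q_b$ is $r$-outer independent with $r\le c\delta^4\sqrt m$. For these $b$, let $D_b$ be the set of cells of $\mathcal I$ whose $Q_b$-probability exceeds $1/(\eta\rho^3)$. For the other $b$, let $D_b=\emptyset$. The event
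\[
G=\{(\mathbf y_A,b,\mathbf y_C):(\mathbf y_A,\mathbf y_C)\text{ lies in a block of }H\setminus D_b\}
\]
is measurable. By \eqref{eq:separate}, $P(H\setminus D_b)\ge1-7\eta$ for every $b$, and $Q_b(H\setminus D_b)\le2\eta$ for $Q$-almost every $b$. Integrating over $b$ gives $\Pr(\mathbf Y\in G)-Q(G)\ge1-9\eta=1-\delta$.
\end{proof}

\end{document}
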